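# ROOT-$n$ CONFIDENCE REGIONS FOR SMOOTH STOCHASTIC OPTIMIZATION AT EVERY ROBBINS-MONRO GAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the gain constant of a Robbins-Monro algorithm is too small, its iterates converge more slowly than $n^{-1/2}$, and confidence regions based on replication can fail. We show that the same runs still support asymptotically exact regions of diameter $O_P(n^{-1/2})$. This holds at every gain, provided that the runs converge, the martingale noise is non-degenerate, and the objective is infinitely differentiable with negative definite Hessian at its maximizer. The procedure uses $d+1$ or more runs in dimension $d$ and needs no knowledge of the Hessian. It also applies to Kiefer-Wolfowitz algorithms, at the rate set by their noise. We prove that smaller gains necessarily require more smoothness. For root finding from one run with Gaussian noise and a symmetric, non-resonant Jacobian, we determine the price of a small gain exactly: it multiplies the optimal asymptotic covariance by an explicit constant.

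## 1 INTRODUCTION

Hsieh and Glynn (2002) assess the error of a Robbins-Monro (R-M) algorithm by applying Hotelling's statistic to independent replications. The unknown covariance cancels, so the Hessian need not be estimated. However, with step sizes $a/k$ and Hessian $H$, their method requires every eigenvalue of $-aH$ to exceed $1/2$. Checking this requires the very matrix that the method was designed to avoid. They leave the case of a smaller gain as an open problem.

The condition is easily violated. In their second numerical example, the relevant eigenvalues are $(3\pm\sqrt5)/16$, or about $0.33$ and $0.05$. The consequences can also be severe. For the objective $-\theta^2/2$ with Gaussian noise and $a<1/2$, the rescaled iterate $n^a\theta_n$ converges to a normal variable with mean $\theta_0/\Gamma(1-a)$ and a variance free of $\theta_0$. The limiting coverage therefore tends to zero as the starting point $\theta_0$ moves away.

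Slow convergence at small gains is well documented (Major and Révész 1973, Renlund 2011, Zhang 2016). The usual remedy is to run a different algorithm (Lai and Robbins 1979, Polyak and Juditsky 1992). Recent inference methods likewise rest on a centered normal limit (Chen et al. 2020, Zhu and Dong 2021, Lee et al. 2022, Zhu et al. 2024). We ask instead what can be concluded from the badly tuned runs themselves.

Section 2 shows that, for smooth problems, the error is a finite sum of power-logarithmic terms plus Gaussian fluctuations of the usual size. Section 3 removes those terms without knowing their number or exponents, and obtains exact limiting coverage. Section 4 shows that smoothness is needed and computes the price of a small gain. Section 5 lists the limitations.

Several ingredients have precedents. Expansions of similar form are known for branching processes (Iksanov, Kolesko, and Meiners 2024). Our filter is a form of minimal polynomial extrapolation (Cabay and Jackson 1976), and Scieur, d'Aspremont, and Bach (2017) use related extrapolation to accelerate stochastic algorithms. Dieuleveut, Durmus, and Bach (2020) remove a bias of known order by Richardson extrapolation. Frees and Ruppert (1990) study least squares after a scalar R-M design, an idea that we extend in Section 4.

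## 2 A LIMIT THEOREM FOR STOCHASTIC APPROXIMATIONS WITH ARBITRARY GAIN

We use column vectors and consider the recursion

$$\theta_k=\theta_{k-1}+\frac ak Z_k,\qquad Z_k=g(\theta_{k-1},k^{-\gamma})+k^{1/2-\rho}\varepsilon_k \tag{1}$$

in $\mathbb R^d$, where $a,\gamma>0$ and $0<\rho<1$. The exponents $\gamma$ and $\rho$ are known design parameters. For an objective $\alpha$, the two main cases are as follows.

- **R-M:** $\rho=1/2$ and $g=\nabla\alpha$, with the second argument absent.
- **Kiefer-Wolfowitz (K-W):** $\rho=1/2-\gamma$ and $g_i(\theta,c)=[\alpha(\theta+ce_i)-\alpha(\theta-ce_i)]/(2c)$. This function is even in $c$, and is $C^s$ when $\alpha$ is $C^{s+1}$.

Put $H=\partial_\theta g(\theta^*,0)$ and $A=-aH$. Let $\lambda$ list the eigenvalues of $A$, followed by $\gamma$ if the second argument is present, and let $\lambda_*=\min_i\operatorname{Re}\lambda_i$. Put $\beta_0=\min(\rho,\gamma)$, or $\beta_0=\rho$ if the second argument is absent. The letter $\kappa$ denotes a multi-index.

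**Assumption A.**

i) $\theta_k\to\theta^*$ a.s.

ii) For some integer $s\ge2$, $g$ is $C^s$ near $(\theta^*,0)$. Both $g$ and $\partial_cg$ vanish at that point, and $\lambda_*>0$.

iii) The $\varepsilon_k$ are martingale differences for a filtration $(\mathcal F_k)$ to which $(\theta_k)$ is adapted. Almost surely, $E[\varepsilon_k\varepsilon_k^T\mid\mathcal F_{k-1}]$ tends to a non-random positive definite $\Sigma$, and
$$\lim_{b\to\infty}\limsup_k E[|\varepsilon_k|^2 1\{|\varepsilon_k|>b\}\mid\mathcal F_{k-1}]=0.$$

iv) $s\lambda_*>\rho$.

Conditions i) and iii) follow from conditions iii)–vi) of Hsieh and Glynn (2002) when the noise covariance is non-singular. If $g$ is $C^\infty$, condition iv) holds at every gain for some $s$, which the user need not know.

Write $z=2^{-\rho}$. Let $S$ be the shift $(Sy)_j=y_{j+1}$, and let $\Delta=S-1$. Call a vector sequence $\varphi$ *transient* if $P(S)\varphi=0$ for a non-zero real polynomial $P$ whose roots all satisfy $1<|w|<1/z$. With $n=2^j$, the quantity $z^j\varphi_j$ is then a finite combination of terms $n^{-\beta}(\log n)^l$ with $0<\operatorname{Re}\beta<\rho$. Let $\beta(\varphi)$ be the least real part that occurs, with $\beta(0)=\rho$.

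Recall that $Y_j\Rightarrow Y$ *mixing* if $(Y_j,V)\Rightarrow(Y,V)$, with $Y$ independent of $V$, for every random vector $V$. Call a random sequence *regular* if the finite-dimensional distributions of its shifts converge, mixing, to those of a centered stationary Gaussian sequence whose spectral density is positive definite almost everywhere.

**Theorem 1.** *Under Assumption A, almost surely*

$$\theta_{2^j}=\theta^*+z^j(\varphi_j+\xi_j), \tag{2}$$

*where $\varphi$ is transient and $\xi$ grows at most polynomially in $j$. Suppose also that one of the following holds.*

- *(N) $\operatorname{Re}(\kappa\cdot\lambda)\ne\rho$ for all $\kappa$. In this case put $r_0=0$.*
- *(S) $H$ is symmetric. In this case put $r_0=\lfloor\rho/\min(\beta(\varphi),\beta_0)\rfloor$.*

*Then, for each integer $r$ with $\Pr(r_0\le r)>0$, there is a regular sequence $\xi^{(r)}$ such that $\Delta^r\xi_j-\xi_j^{(r)}\to0$ a.s. on $\{r_0\le r\}$.*

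Condition (S) always holds in optimization. For R-M root finding with a general Jacobian, (N) excludes only a countable set of gains, accumulating only at zero.

We first describe how the algorithm moves from one power of two to the next. Let $x_j=(\theta_{2^j}-\theta^*,2^{-\gamma j})$. Let $\Phi$ be the time-$\log2$ flow of the field $(y,c)\mapsto(ag(\theta^*+y,c),-\gamma c)$. It is $C^s$ near zero, with $\Phi(0)=0$ and derivative $L=\operatorname{diag}(2^{-A},2^{-\gamma})$. For R-M, omit the last coordinate. Below, $O(\cdot)$ bounds hold almost surely with random constants, and $\epsilon>0$ may change from line to line.

**Lemma 1.** *Assume A i)–iii). Then $\theta_k-\theta^*=O(k^{-\beta})$ for every $\beta<\min(\lambda_*,\rho)$, and*

$$x_{j+1}=\Phi(x_j)+z^j\{(M_j,0)+O(2^{-\epsilon j})\}. \tag{3}$$

*Here $M_j=O(j)$ and $\sup_jE|M_j|^2<\infty$. Consecutive $M_j$ converge jointly, mixing, to independent $N(0,G)$ vectors with $G$ positive definite.*

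**Proof.** Let $\varepsilon_k'=\varepsilon_k1\{E[|\varepsilon_k|^2\mid\mathcal F_{k-1}]\le\operatorname{tr}\Sigma+1\}$, which equals $\varepsilon_k$ for all large $k$. With $n=2^j$, define

$$M_j=z^{-j}\sum_{n<k\le2n}\Big(\frac k{2n}\Big)^{A}ak^{-1/2-\rho}\varepsilon_k'.$$

These vectors are bounded in $L^2$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives the mixing convergence, with

$$G=a^2\int_1^2(u/2)^A\,\Sigma\,(u/2)^{A^T}u^{-1-2\rho}\,du.$$

By Doob's inequality and Borel-Cantelli, $M_j=O(j)$, and all partial sums of $ak^{-1/2-\rho}\varepsilon_k$ within $(n,2n]$ are $O(jz^j)$.

Let $(y_k,k^{-\gamma})$ be the flow started at $x_j$ and evaluated at time $\log(k/n)$. Then

$$y_k-y_{k-1}=\frac akg(\theta^*+y_{k-1},k^{-\gamma})+O(k^{-2}).$$

Gronwall's inequality shows that $d_k=\theta_k-\theta^*-y_k$ is $O(jz^j)$ throughout the block. Hence $x_{j+1}=\Phi(x_j)+O(jz^j)$. Since $x_j\to0$ and $L$ has spectral radius $2^{-\lambda_*}$, the first assertion follows.

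Linearizing $g$ now gives

$$d_k=(I-A/k)d_{k-1}+ak^{-1/2-\rho}\varepsilon_k+O(k^{-1}z^j2^{-\epsilon j}).$$

Multiply by $(k/2n)^A$, use $(k/2n)^A(I-A/k)=((k-1)/2n)^A+O(k^{-2})$, and sum over the block. This yields (3). □

**Proof of Theorem 1.** *Step 1: a linear recurrence.* We use Carleman's device of letting a nonlinear map act linearly on polynomials. Fix $1\le p\le s-1$. For a polynomial $f$ of degree at most $p$ with $f(0)=0$, let $Kf$ be the degree-$p$ Taylor polynomial of $f\circ\Phi$. Let $Q(w)=\sum q_lw^l$ be the minimal polynomial of $K$.

The operator $K$ is block triangular by degree, with diagonal blocks $f\mapsto f\circ L$. The roots of $Q$ are therefore the numbers $2^{-\kappa\cdot\lambda}$ with $1\le|\kappa|\le p$. Under (S), each of the $p$ blocks is diagonalizable, so these roots are positive and have multiplicity at most $p$.

Applying $Q(K)=0$ to the coordinate functions gives

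$$\sum_lq_l\Phi^l(x)=O(|x|^{p+1}),\qquad Q(L)=0.$$

Write $\bar M_j=(M_j,0)$. Iterating (3) a fixed number of times gives

$$x_{j+l}=\Phi^l(x_j)+\sum_{i<l}L^{l-1-i}z^{j+i}\bar M_{j+i}+O(z^j2^{-\epsilon j}).$$

Thus $\tilde x_j=z^{-j}x_j$ satisfies

$$Q(zS)\tilde x_j=\Psi(S)\bar M_j+O(2^{-\epsilon j})+O(z^{-j}|x_j|^{p+1}). \tag{4}$$

Here $\Psi(w)=Q(zw)(zwI-L)^{-1}$, which is a matrix polynomial because $Q(L)=0$.

*Step 2: solving it.* Work on the event where the last term of (4) tends to zero. Factor $Q(zw)=Q_1(w)Q_2(w)$, where $Q_2$ collects the roots on the unit circle. Let $h_i$, $i\in\mathbb Z$, be the Laurent coefficients of $1/Q_1$ on that circle. They decay geometrically in both directions.

Let $v_j$ be the left side of (4), with $v_j=0$ for $j<0$. Then $Q_1(S)$ annihilates $Q_2(S)\tilde x_j-\sum_ih_iv_{j+i}$. This difference is therefore a transient sequence plus a sequence tending to zero. Since $Q_2(S)$ is invertible on transient sequences, we obtain $\tilde x=\varphi+\xi$ with $\varphi$ transient and

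$$Q_2(S)\xi_j=\sum_ih_iv_{j+i}+o(1). \tag{5}$$

It follows that $\xi$ grows at most polynomially. The decomposition is unique, because no non-zero transient sequence has polynomial growth.

With $p=s-1$, Lemma 1 and A iv) show that the event in question has probability one. Keeping the first $d$ coordinates proves (2).

*Step 3: the fluctuations.* Under (N), keep $p=s-1$, so that $Q_2=1$.

Under (S), we have $1\le r_0\le s-1$. On $\{r_0=p\}$, expansion (2) gives $z^{-j}|x_j|^{p+1}\to0$. Step 2 thus applies with this $p$ and, by uniqueness, gives the same $\xi$. Moreover, $Q_2$ divides $(w-1)^p$.

In either case, (5) shows that on $\{r_0\le r\}$ the first $d$ coordinates satisfy

$$\Delta^r\xi_j=\sum_{i\ge-j}T_iM_{j+i}+o(1),\qquad T(w)=\sum_iT_iw^i=(w-1)^r(zwI-2^{-A})^{-1}.$$

The function $T$ is analytic near the unit circle and does not depend on $p$. Let $\xi_j^{(r)}$ be the displayed sum. Truncating it and applying Lemma 1 gives mixing convergence to a stationary Gaussian sequence. Its spectral density is proportional to $TGT^*$, which is positive definite except possibly at $w=1$. □

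## 3 A GENERAL APPROACH TO CANCELLING AN UNKNOWN TRANSIENT

Our construction uses only the conclusion of Theorem 1. We therefore state it for any estimator $X_j$ of $\theta^*\in\mathbb R^d$, recorded after $2^j$ steps of a simulation.

**Assumption B.** Almost surely $X_j=\theta^*+z^j(\varphi_j+\xi_j)$, with $\varphi$ transient and $\xi$ of at most polynomial growth. There is a random integer $r_0\ge0$ for which the last conclusion of Theorem 1 holds.

Take $m\ge d+1$ independent copies $X_{1j},\dots,X_{mj}$, observed for $j\le t$, and put $n=2^t$. For other run lengths, stop at the last power of two.

**Step 1: fit a recurrence.** Stack the $m$ vectors $z^{-j}(X_{i,j+1}-X_{ij})$ into $u_j\in\mathbb R^{md}$. For a real monic polynomial $P$ of degree $\ell$, let

$$J(P)^2=\sum_{j=0}^{t-1-\ell}|P(S)u_j|^2 .$$

Find the least $\ell\le t/4$ for which $\min J(P)\le e^{\sqrt t}$, and let $\hat P$ be a minimizer. Each minimization is a linear least squares problem.

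**Step 2: choose an integer $\hat r$.** Let $\hat\mu$ be the largest modulus of a root of $\hat P$, with $\hat\mu=1$ if $\hat P=1$. Use either $\hat r=0$ or

$$\hat r=\left\lfloor\frac{\rho}{\min(\rho-\log_2\hat\mu,\ \beta_0)}+\frac1t\right\rfloor. \tag{6}$$

**Step 3: extrapolate.** Write $F(w)=\hat P(w)^2(w-1)^{\hat r}=\sum_{l=0}^Nf_lw^l$, and set

$$Y_i=\frac1{F(1/z)}\sum_{l=0}^Nf_lz^{-l}X_{i,t-N+l}.$$

**Step 4: cancel the covariance.** Let $\bar Y$ and $V$ be the sample mean and sample covariance of the $Y_i$. Let $f_\delta$ be the upper $\delta$ quantile of the $F_{d,m-d}$ distribution. Report

$$\Lambda_n=\Big\{\theta:\ m(\bar Y-\theta)^TV^{-1}(\bar Y-\theta)\le\frac{d(m-1)}{m-d}f_\delta\Big\}.$$

If any step is undefined, report $\mathbb R^d$.

Squaring $\hat P$ makes its estimation error enter only at second order. Using the same filter for all runs gives them the same limiting covariance, even when that covariance is random.

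**Theorem 2.** *Assume B. Then rule (6) converges a.s. to $\max_i\lfloor\rho/\min(\beta(\varphi_i),\beta_0)\rfloor$. If the chosen $\hat r$ converges a.s. to an integer that is at least every run's $r_0$, then:*

*a) the vectors $n^\rho(Y_i-\theta^*)$ converge jointly to vectors that, given a random positive definite matrix $C$, are independent $N(0,C)$;*

*b) $\Pr(\theta^*\in\Lambda_n)\to1-\delta$ and $\operatorname{diam}\Lambda_n=O_P(n^{-\rho})$.*

**Proof.** Fix a sample point and stack the runs. Choose $b\ge0$ with $\xi_j=O(j^b)$. Let $P$ be the monic polynomial of least degree $D$ that annihilates $\varphi$, and put $\psi=(zS-1)\varphi$. Then $u_j=\psi_j+O(j^b)$. In particular, $J(P)=O(t^{b+1})$, so degree $D$ eventually passes the test in Step 1. If $D=0$, then $\hat P=P=1$ eventually.

Suppose $D>0$. Since $P(1/z)\ne0$, there is a polynomial $U$ with $\varphi=U(S)\psi$. Hence $P$ is also minimal for $\psi$, and $R\mapsto R(S)\psi$ is injective on polynomials of degree less than $D$.

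The range of this map is a finite-dimensional shift-invariant space. Each of its elements is determined by $D$ consecutive terms, and every eigenvalue of $S$ on it has modulus greater than one. Consequently, for some $c>0$ and $\mu>1$,

$$\max_{t-2D\le j<t-D}|R(S)\psi_j|\ge c\mu^t\|R\|\qquad(\deg R<D), \tag{7}$$

where $\|R\|$ is the sum of the absolute coefficients.

By (7), every monic $R$ of degree less than $D$ has

$$J(R)\ge(c\mu^t-O(t^b))\|R\|>e^{\sqrt t}$$

for large $t$. Thus $\deg\hat P=D$ eventually.

Now let $R=\hat P-P$. Since $J(\hat P)\le J(P)$, we have $R(S)u_j=O(t^{b+1})$ for $j<t-D$. A second use of (7) gives

$$\|R\|=O(t^{b+1}\mu^{-t}). \tag{8}$$

Hence $R(S)\psi_j=O(t^{b+1})$ on the window in (7). The recurrence defined by $P$ extends this bound to all indices within a bounded distance of $t$. At those indices,

$$\hat P(S)^2\varphi_j=R(S)^2\varphi_j=R(S)U(S)\{R(S)\psi\}_j=O(t^{2b+2}\mu^{-t})\to0. \tag{9}$$

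By (8), the roots of $\hat P$ converge geometrically fast to those of $P$. The offset $1/t$ in (6) eventually dominates this error, which proves the assertion about (6).

Let $r$ be the limit of $\hat r$, and put $F_\infty(w)=P(w)^2(w-1)^r$. Then $F_\infty(1/z)\ne0$. By (8), (9) and Assumption B,

$$n^\rho(Y_i-\theta^*)=\frac{F(S)(\varphi_i+\xi_i)_{t-N}}{z^NF(1/z)}=\frac{P(S)^2\xi^{(r)}_{i,t-N}}{z^NF_\infty(1/z)}+o_P(1).$$

The runs are independent, so their mixing limits hold jointly. Partition the sample space according to the countably many values of $(D,r)$. On each part, the $m$ limiting Gaussian sequences are independent, identically distributed, and independent of $P$. Filtering by a non-zero scalar polynomial leaves the spectral density positive definite almost everywhere. This proves a).

Given $C$, Hotelling's statistic for the limiting vectors has the law $\frac{d(m-1)}{m-d}F_{d,m-d}$, which is free of $C$. Their sample covariance is almost surely invertible. The continuous mapping theorem gives b). □

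Combining Theorems 1 and 2 gives our main result.

**Theorem 3.** *Apply the procedure to $m\ge d+1$ independent, identically distributed runs of (1) satisfying Assumption A. Use (6) under (S), or either rule under (N). Then*

$$\Pr(\theta^*\in\Lambda_n)\to1-\delta,\qquad\operatorname{diam}\Lambda_n=O_P(n^{-\rho}).$$

*In particular, let $\alpha$ be $C^\infty$ near a maximizer with negative definite Hessian, and assume A i) and iii). For every $a>0$, rule (6) gives asymptotically exact regions. Their diameter is $O_P(n^{-1/2})$ for R-M, and $O_P(n^{-1/2+\gamma})$ for K-W with any $0<\gamma<1/2$.*

For R-M with $\lambda_*>1/2$ and $\hat r=0$, we eventually have $Y_i=\theta_{in}$, so the procedure reduces to the replication method of Hsieh and Glynn. For K-W with $\gamma<1/6$, the regions shrink faster than the classical rate $n^{-1/3}$. Fabian (1967) obtained such rates by changing the difference scheme, whereas here the algorithm is unchanged.

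## 4 LIMITS ON WHAT ANY PROCEDURE CAN ACHIEVE

This section concerns R-M. Procedures may use the complete paths.

### 4.1 The Need for Smoothness

Condition A iv) is sharp for root-$n$ regions, apart from the case of equality.

**Proposition 1.** *Let $d=1$, $s\ge2$, $sa<1/2$ and $\theta_0=1$, with independent standard normal errors. Consider all $g\in C^s$ with $-3/2\le g'\le-1/2$ and $g'(\theta^*)=-1$. No procedure based on a fixed number of runs has, for every such $g$, both diameter $O_P(n^{-1/2})$ and lower limiting coverage greater than $1/2$.*

**Proof.** Each such algorithm converges a.s. by the classical R-M theorem. We first show that $k^a(\theta_k-\theta^*)$ has a non-zero limit.

Let $\pi_k$ be the product over $l\le k$ of $1+ag(\theta_{l-1})/(l(\theta_{l-1}-\theta^*))$. It is predictable, and Lemma 1 shows that $k^a\pi_k$ has a positive finite limit. The local martingale $(\theta_k-\theta^*)/\pi_k$ has summable conditional variances. Thus $k^a(\theta_k-\theta^*)\to W$ a.s.

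Resample $\varepsilon_1$ alone. The difference between the two paths evolves by factors $1+ag'(\eta_l)/l$, with $\eta_l$ between them. It is therefore asymptotic to a non-zero multiple of $k^{-a}$. Two conditionally independent copies of $W$ thus differ a.s., so $W\ne0$ a.s.

Choose $a<\beta<1/(2s)$. Put $b_j=n_j^{-\beta}$ and $h_j=c2^{-j}b_j^s$, where the powers of two $n_j$ grow fast enough that $b_{j+1}\le b_j/2$ and $h_j\sqrt{n_j}\to\infty$. Let $\chi$ be smooth, equal to one on $[-1/2,1/2]$, and zero outside $[-1,1]$. For signs $\omega_j$, define

$$g_\omega(\theta)=-\theta+\sum_{j\ge1}\omega_jh_j\,\chi\Big(\frac{\theta-\sum_{i<j}\omega_ih_i}{b_j}\Big).$$

For small $c$, this function belongs to the class and has root $\theta^*_\omega=\sum_j\omega_jh_j$. Reversing $\omega_j$ moves the root by $2h_j$ and changes $g_\omega$ only within $2b_j$ of $\theta_\omega^*$.

Since $W\ne0$ and $\beta>a$, the probability that any run enters this interval by time $n_j$ tends to zero. If none does, both signs produce identical data from the same errors. A region of diameter less than $2h_j$ cannot contain both roots.

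Average over independent fair signs. The probability of covering the root with such a region then has upper limit at most $1/2$. By Fatou's lemma, this contradicts the proposed properties. □

### 4.2 The Price of a Small Gain

**Assumption C.** Assumption A holds for R-M, $g$ is $C^\infty$ near $\theta^*$, and $H$ is symmetric. Each $\varepsilon_k$ is $N(0,\Sigma)$ and independent of $\mathcal F_{k-1}$. The numbers $\kappa\cdot\lambda$ below $1/2$ are pairwise distinct, and no $\kappa\cdot\lambda$ equals $1/2$.

For a given gain, the last two requirements exclude only a Lebesgue-null set of matrices $H$. Define

$$\mathcal I=\{\kappa:\kappa\cdot\lambda<1/2\},\qquad \Pi=\prod_{\kappa\in\mathcal I,\ \kappa\ne0}\frac{1-\kappa\cdot\lambda}{\kappa\cdot\lambda},\qquad C_*=\Pi^2H^{-1}\Sigma H^{-1}.$$

Fix $p\ge1$ with $(p+1)\lambda_*>1/2$. From one run, fit the polynomial field $\hat g$ of degree at most $p$ that minimizes $\sum_{k\le n}|Z_k-\hat g(\theta_{k-1})|^2$ plus the sum of its squared coefficients. Let $\tilde\theta_n$ be a zero of $\hat g$ nearest to $\theta_n$, or $\theta_n$ itself if there is none.

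**Theorem 4.** *Under Assumption C:*

*a) $\sqrt n(\tilde\theta_n-\theta^*)\Rightarrow N(0,C_*)$.*

*b) There is a finite-dimensional family of fields $g_{n,h}$, with $g_{n,h}-g\to0$ in $C^\infty$ and with zeros $\theta^*_{n,h}\to\theta^*$, such that every estimator $T_n$ based on one run satisfies*

$$\lim_{b\to\infty}\liminf_{n}\sup_{|h|\le b}E_{n,h}\,\ell\big(\sqrt n(T_n-\theta^*_{n,h})\big)\ge E\,\ell(N(0,C_*)).$$

*Here $\ell\ge0$ is any bounded, uniformly continuous loss with symmetric convex sublevel sets.*

**Proof.** Take $\theta^*=0$ and $A$ diagonal.

*Step 1: normal coordinates.* Call $u^\kappa$ *negligible* if $|\kappa|\ge2$ and $\kappa\cdot\lambda>1/2$. We use Poincaré's normal form construction.

For $|\kappa|\ge2$, the substitution $u\mapsto u+cu^\kappa e_i$ changes the drift by $c(\lambda_i-\kappa\cdot\lambda)u^\kappa e_i$ and by terms of higher degree. When $\kappa\in\mathcal I$, the factor $\lambda_i-\kappa\cdot\lambda$ is non-zero. Finitely many substitutions therefore give polynomial coordinates $u(\theta)=\theta+O(|\theta|^2)$ in which the field $ag$ becomes $-Au+\mathcal R(u)$. Near zero, $|\mathcal R|$ is bounded by a constant times a finite sum of absolute values of negligible monomials.

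For $u_k=u(\theta_k)$, Taylor's formula gives

$$u_k=\Big(I-\frac Ak\Big)u_{k-1}+\frac{\mathcal R(u_{k-1})}k+\frac akDu(\theta_{k-1})\varepsilon_k+O(k^{-2}\log k). \tag{10}$$

If predictable coefficients $c_k$ are $O(k^q)$, then $\sum k^{-q-1/2-\eta}c_k\varepsilon_k$ converges for every $\eta>0$. We use this fact, with summation by parts, to bound the noise sums arising from (10).

Put $\sigma_0=\min(\lambda_*,1/2)$. Suppose, for some $\sigma\in[\sigma_0,1/2]$, that $u_{ik}=O(k^{-\min(\lambda_i,\sigma)+\eta})$ for all $i$ and all $\eta>0$. Lemma 1 gives this for $\sigma=\sigma_0$.

Up to an arbitrarily small loss, each negligible monomial then has decay exponent greater than $1/2$ or at least $\sigma+\sigma_0$. Solving (10) improves $\sigma$ to $\min(\sigma+\sigma_0,1/2)$. After finitely many rounds $\sigma=1/2$, and all negligible monomials are $O(k^{-1/2-\epsilon})$.

Solving (10) once more gives, up to errors $O(k^{-1/2-\epsilon})$,

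$$u_{ik}=\begin{cases}k^{-\lambda_i}\big(W_i-a\sum_{l>k}l^{\lambda_i-1}\varepsilon_{il}\big),&\lambda_i<1/2,\\[2pt] ak^{-\lambda_i}\sum_{l\le k}l^{\lambda_i-1}\varepsilon_{il},&\lambda_i>1/2,\end{cases} \tag{11}$$

for finite random variables $W_i$.

On $\{W_i=0\}$, the quantity $\sqrt k\,u_{ik}+ak^{1/2-\lambda_i}\sum_{l>k}l^{\lambda_i-1}\varepsilon_{il}$ tends to zero. Given $\mathcal F_k$, it is normal with variance bounded away from zero. Hence $W_i\ne0$ a.s.

*Step 2: the design matrix.* The degree-$p$ Taylor polynomials of the $u^\kappa$, $|\kappa|\le p$, form a basis for the regression. Along the path they differ from $u^\kappa$ by $O(k^{-1/2-\epsilon})$. Represent the penalty by finitely many extra rows, and divide the columns into three groups.

1. For $\kappa\in\mathcal I$, divide by $n^{1/2-\kappa\cdot\lambda}$. By (11), the Gram matrix tends to
$$\mathcal G_{\kappa\kappa'}=\frac{W^{\kappa+\kappa'}}{1-\kappa\cdot\lambda-\kappa'\cdot\lambda}.$$
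This is positive definite because the functions $x^{-\kappa\cdot\lambda}$ are linearly independent in $L^2(0,1)$.

2. For $\kappa=e_i$ with $\lambda_i>1/2$, divide by $\sqrt{\log n}$. The Gram matrix tends in probability to the positive definite matrix with entries $a^2\Sigma_{ij}/(\lambda_i+\lambda_j-1)$. Indeed, this is the limiting mean for the Gaussian terms in (11). Their correlations at times $k<l$ are $O((k/l)^\epsilon)$, so each entry has variance $O(1/\log n)$.

3. Leave the negligible columns unscaled. They are square summable, and the penalty makes their limiting Gram matrix positive definite.

Inner products between groups tend to zero in probability. To see this, note that group 1 has arbitrarily little mass on $k\le\eta n$ when $\eta$ is small, while group 2 has vanishing mass on $k>\eta n$. Both have vanishing mass on any fixed set of rows, whereas group 3 is concentrated on such a set.

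*Step 3: the estimator.* Subtract the degree-$p$ Taylor polynomial of $g$ from the response. What remains is $\varepsilon_k$ plus a fixed square-summable sequence, including the penalty rows. That sequence has vanishing inner products with groups 1 and 2, and bounded ones with group 3.

The inner products with the noise are $O_P(1)$, since their conditional variances are. For group 1, the stable martingale central limit theorem gives a mixed normal limit with covariance $\mathcal G\otimes\Sigma$. Thus all rescaled coefficient errors are $O_P(1)$, and those of group 1 have limiting conditional covariance $\mathcal G^{-1}\otimes\Sigma$.

The number $1/(\mathcal G^{-1})_{00}$ is the squared distance in $L^2(0,1)$ from $1$ to the span of the $x^{-\kappa\cdot\lambda}$, $0\ne\kappa\in\mathcal I$. Cauchy's determinant formula evaluates it as $\Pi^{-2}$, whatever the value of $W$. Therefore

$$\sqrt n\,\hat g(0)\Rightarrow N(0,\Pi^2\Sigma).$$

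Also $D\hat g(0)\to H$ in probability, and all coefficients of $\hat g$ are $O_P(1)$. Since $\theta_n\to0$, the inverse function theorem gives $\tilde\theta_n=-H^{-1}\hat g(0)+o_P(n^{-1/2})$. This proves a).

*Step 4: the lower bound.* Let $\chi$ be a smooth compactly supported function equal to one near zero. For $h_\kappa\in\mathbb R^d$, put

$$g_{n,h}=g+\chi\sum_{\kappa\in\mathcal I}n^{\kappa\cdot\lambda-1/2}h_\kappa u^\kappa.$$

Its zero near the origin satisfies $\sqrt n\,\theta^*_{n,h}=-H^{-1}h_0+o(1)$, uniformly for bounded $h$.

The log-likelihood ratio against $g$ has the form $h^T\mathcal Y_n-\frac12h^T\mathcal J_nh$. By Steps 2 and 3,

$$(\mathcal Y_n,\mathcal J_n)\Rightarrow(\mathcal J^{1/2}\mathcal N,\mathcal J),\qquad\mathcal J=\mathcal G\otimes\Sigma^{-1},$$

with $\mathcal N$ standard normal and independent of $\mathcal J$. This is local asymptotic mixed normality.

In such a family, the local asymptotic minimax risk for estimating $h$ under a bounded bowl-shaped loss is at least the expected loss at $\mathcal J^{-1/2}\mathcal N$ (Jeganathan 1982; Le Cam and Yang 2000, Chapter 6). Apply this to the loss $h\mapsto\ell(-H^{-1}h_0)$. The relevant block of $\mathcal J^{-1}$ is $\Pi^2\Sigma$, which proves b). □

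The matrix $H^{-1}\Sigma H^{-1}$ is the covariance attained by Polyak-Juditsky averaging. Thus $\Pi^2$ measures exactly the information lost through the choice of gain, and it equals one when $\lambda_*>1/2$.

In one dimension with $\lambda=1/(2q+1)$, we have $\Pi=\binom{2q}{q}$. The variance is multiplied by $4$ at $\lambda=1/3$ and by $36$ at $\lambda=1/5$. The factor grows exponentially in $1/\lambda$.

## 5 CONCLUDING REMARKS

For smooth, non-degenerate optimization problems, a small R-M gain prevents neither root-$n$ accuracy nor exact limiting coverage. Its cost appears in the constant and in the smoothness required. Theorem 4 shows that the constant can be enormous, so good tuning remains valuable.

The results have the following limitations.

1. Coverage is proved for each fixed problem, not uniformly over problems. We report no simulations, and the threshold $e^{\sqrt t}$ has not been tuned for short runs.
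2. The extrapolation procedure is not claimed to attain $C_*$. Theorem 4 concerns a different estimator and a single run.
3. For $d\ge2$, the alternatives in Theorem 4 need not be gradient fields. Knowing that $g$ is a gradient may lower the price.
4. Non-symmetric Jacobians that violate (N), and the boundary case $s\lambda_*=\rho$, are not covered.
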